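\documentclass[aps,11pt,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\square$\medskip}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\edec}{\epsilon_{\mathrm{dec}}}

\begin{document}

\title{An elementary proof of any-shot quantum decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berta, Cheng and Yao bounded the Haar-averaged relative entropy error of quantum decoupling in terms of two sandwiched R\'enyi conditional entropies. We give a short, self-contained proof of their one-shot theorem as they state it: for finite-dimensional systems, every non-zero completely positive trace non-increasing map and every R\'enyi order in $(1,2]$, with the same prefactor. Earlier proofs combine a Jensen inequality for the operator logarithm with a sharp trace inequality derived from the operator layer cake theorem. We use neither. We write the error as an integral of resolvents, truncate the spectrum of the input at a level set by the integration variable, and estimate a variance. What is left is an inequality for real numbers.
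\end{abstract}

\maketitle

\section{Introduction}

A decoupling theorem says when a random unitary on a system $\A$, followed by a fixed map $\cT_{\A\to\sC}$, produces an output that is almost independent of an environment $\E$. Through Uhlmann's theorem, such statements give codes for state merging, entanglement distillation and quantum communication~\cite{DBWR14,BCY26}.

For the relative entropy criterion, Berta, Cheng and Yao~\cite[Theorem~1]{BCY26} proved the following bound. If $\rho_{\A\E}$ is a state on finite-dimensional systems and $\cT$ is a non-zero completely positive trace non-increasing map with Choi operator $\omega_{\A'\sC}$, then for all $s\in(0,1]$,
\begin{equation}
\label{eq:intro}
\Ex\, D\big(\cT(U\rho_{\A\E}U^*)\,\big\|\,\omega_{\sC}\ox\rho_{\E}\big)
\le 2G_s\,2^{-s\widetilde H_{1+s}(\A|\E)_\rho-s\widetilde H_{1+s}(\A'|\sC)_\omega}.
\end{equation}
Here $U$ is a Haar-random unitary on $\A$ and $G_s:=\sup_{r>0}r^{-s}\log(1+r)$. All the achievable error exponents in~\cite{BCY26} are derived from this inequality.

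In this work, we prove Eq.~\eqref{eq:intro} by truncation and a second moment. The error is an integral, over $t>0$, of a difference of resolvents. For each $t$ we split the input into a large and a small part. Discarding the large part costs a linear term. For the small part, we replace the matrix inverse by its tangent, which costs a variance. Once the cut is placed at the right $t$-dependent level, both costs can be integrated in closed form. Apart from the Schur orthogonality relations, which give the variance, the argument needs only basic linear algebra and one-variable calculus.

\medskip
\emph{Relation to previous work.}
We know of two proofs of bounds of the form~\eqref{eq:intro}: the one in~\cite{BCY26}, and that of Yamasaki~\cite{Yam26}, who allows infinite-dimensional $\sC$ and $\E$ and has a prefactor depending on $|\A|$. Both have two stages. The first moves the Haar average inside an operator logarithm and evaluates a second moment there. In~\cite{BCY26} this uses a Heisenberg--Weyl block decomposition, pinching to control supports, and operator concavity and monotonicity of the logarithm. It leaves an additive term, which is absorbed by data processing. In~\cite{Yam26} the average is moved by Jensen's trace inequality for an isometric compression. The second stage invokes the trace inequality
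\begin{equation}
\label{eq:traceineq}
\tr\big[R\,(\log(R+S)-\log S)\big]\le G_s\,\widetilde Q_{1+s}(R\|S)
\end{equation}
for $R,S\ge0$ with $\supp R\subseteq\supp S$, where $\widetilde Q$ is defined in Eq.~\eqref{eq:Q}. Cheng, Gao, Hirche, Huang and Liu~\cite{CGHHL25} proved it with a larger constant, from the operator layer cake and change-of-variables theorems~\cite{CL25} and the Araki--Lieb--Thirring inequality. Gour~\cite{Gour26} obtained the constant $G_s$ by Riemann--Stieltjes integration by parts in the layer cake representation. Of all these ingredients, our proof keeps only the second moment. In particular, it neither uses nor reproves Eq.~\eqref{eq:traceineq}.

Several ideas below are borrowed. Viewing the output as a random positive map applied to $\rho_{\A\E}\ox\omega_{\A'\sC}$ is the approach of Cheng, Dupuis and Gao~\cite{CDG24}, who combine it with complex interpolation to treat the trace distance. The variance estimate in Lemma~\ref{lem:moments} is the usual one in decoupling~\cite{DBWR14,CDG24} (see~\cite{SGG26} for exact quadratic identities), and we prove it for completeness. Paying a linear cost for one part of the input and a quadratic cost for the rest is the idea of smoothing~\cite{DBWR14}; Regula and Tomamichel~\cite{RT26} use approximations dominated by the input, as we do. Letting the truncation level vary with the integration variable is the device behind the Marcinkiewicz interpolation theorem~\cite{BL76}. Resolvent integrals are compared with the sandwiched divergence in~\cite{BHT25,CGHHL25}, and our final sum uses eigenvector overlaps in the manner of Nussbaum and Szko{\l}a~\cite{NS09}. Our contribution is the resolvent estimate~\eqref{eq:key} and the truncation that turns it into Eq.~\eqref{eq:intro}.

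\medskip
\emph{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:conclusion} discusses the scope of the argument. The two lemmas it uses are proved in Appendix~\ref{sec:lemmas}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite-dimensional, and $|\A|$ is the dimension of $\A$. We write $\log$ for the binary logarithm and $\ln$ for the natural one. Identity operators are often omitted, so that $\sigma+t$ means $\sigma+tI$. The symbol $\Ex$ denotes the average over a Haar-random unitary $U$ on $\A$.

Let $\A'$ be a copy of $\A$ and let $\ket{\Phi}=|\A|^{-1/2}\sum_i\ket{i}_{\A}\ket{i}_{\A'}$. For an operator $K$ on $\A\A'\B$, where $\B$ is any further system, define an operator on $\B$ by
\begin{equation}
\Theta_U(K):=|\A|^2\,\bra{\Phi}\,U_{\A}KU_{\A}^*\,\ket{\Phi}.
\end{equation}
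The map $\Theta_U$ is linear, preserves positivity, and commutes with left and right multiplication by operators on $\B$.

The Choi operator of a completely positive map $\cT_{\A\to\sC}$ is $\omega_{\A'\sC}:=|\A|^{-1}\sum_{i,j}\ket{i}\bra{j}_{\A'}\ox\cT(\ket{i}\bra{j})\ge0$. Taking $\B=\sC\E$ and inserting the definitions, we find
\begin{equation}
\label{eq:choi}
\cT(U\rho_{\A\E}U^*)=\Theta_U(\rho_{\A\E}\ox\omega_{\A'\sC}).
\end{equation}

\subsection{Quantum divergences}

Let $R,S\ge0$ with $\supp R\subseteq\supp S$, and let $s>0$. The relative entropy and the sandwiched R\'enyi quantity~\cite{MDS13,WWY14} are
\begin{equation}
\label{eq:Q}
D(R\|S):=\tr[R(\log R-\log S)],\qquad
\widetilde Q_{1+s}(R\|S):=\tr\Big[\big(S^{-\frac{s}{2(1+s)}}R\,S^{-\frac{s}{2(1+s)}}\big)^{1+s}\Big],
\end{equation}
with logarithms and negative powers taken on supports. The quantity $\widetilde Q_{1+s}$ is multiplicative under tensor products. For non-zero $\rho_{\A\E}\ge0$, the sandwiched conditional entropy is
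\begin{equation}
\widetilde H_{1+s}(\A|\E)_\rho:=-\frac1s\log\widetilde Q_{1+s}(\rho_{\A\E}\|I_{\A}\ox\rho_{\E}).
\end{equation}
As in~\cite{BCY26}, these formulas are used unchanged when the operators do not have unit trace.

\section{Quantum information decoupling}
\label{sec:main}

The decoupling error of a map $\cT_{\A\to\sC}$ on a state $\rho_{\A\E}$ is
\begin{equation}
\edec(\cT,\rho):=\Ex\, D\big(\cT(U\rho_{\A\E}U^*)\,\big\|\,\omega_{\sC}\ox\rho_{\E}\big).
\end{equation}

\begin{theorem}[Berta, Cheng and Yao~\cite{BCY26}]
\label{thm:main}
Let $\A$, $\sC$ and $\E$ be finite-dimensional. Let $\rho_{\A\E}$ be a state, and let $\cT_{\A\to\sC}$ be a non-zero completely positive trace non-increasing map with Choi operator $\omega_{\A'\sC}$. Then, for every $s\in(0,1]$,
\begin{equation}
\label{eq:main}
\edec(\cT,\rho)\le 2G_s\,2^{-s\widetilde H_{1+s}(\A|\E)_\rho-s\widetilde H_{1+s}(\A'|\sC)_\omega},
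\end{equation}
where $G_s=\sup_{r>0}r^{-s}\log(1+r)\le s^{s-1}(1-s)^{1-s}/\ln2$.
\end{theorem}

\begin{proof}
Put
\[
R:=\rho_{\A\E}\ox\omega_{\A'\sC},\qquad
\sigma:=\tr_{\A\A'}R=\omega_{\sC}\ox\rho_{\E},\qquad
X:=\Theta_U(R).
\]
By Eq.~\eqref{eq:choi} the error is $\Ex D(X\|\sigma)$, and $\Ex X=\sigma$ by Lemma~\ref{lem:moments}. Restricting $\sC$ and $\E$ to the supports of $\omega_{\sC}$ and $\rho_{\E}$ changes neither side of Eq.~\eqref{eq:main}, so we assume $\sigma>0$.

\medskip
\emph{Step 1: the error as an integral.}
For $x\ge0$ we have $x\ln x=\int_0^\infty\big(\frac{x}{1+t}-\frac{x}{x+t}\big)\,dt$. The integrand is $O((1+t)^{-2})$ uniformly for bounded $x$, so we may average under the integral. Since $\Ex X=\sigma$,
\begin{equation}
\label{eq:integral}
(\ln2)\,\edec(\cT,\rho)=\Ex\tr[X\ln X]-\tr[\sigma\ln\sigma]=\int_0^\infty\delta(t)\,dt,
\end{equation}
where
\[
\delta(t):=\tr[\sigma(\sigma+t)^{-1}]-\Ex\tr[X(X+t)^{-1}].
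\]

\medskip
\emph{Step 2: a linear and a quadratic cost.}
Fix $t>0$ and write $J:=(\sigma+t)^{-1}$. We claim that every non-random operator $L$ with $0\le L\le R$ satisfies
\begin{equation}
\label{eq:key}
\delta(t)\le\tr[(R-L)J]+\tr[(LJ)^2].
\end{equation}
Let $Y:=\Theta_U(L)$ and $\tau:=\Ex Y=\tr_{\A\A'}L$, so that $0\le Y\le X$ and $\tau\le\sigma$. For $M>0$, expanding $(M^{-1}-J)M(M^{-1}-J)\ge0$ gives $M^{-1}\ge2J-JMJ$. With $M=Y+t=J^{-1}+(Y-\sigma)$, this yields
\begin{equation}
\label{eq:tangent}
(Y+t)^{-1}\ge J-J(Y-\sigma)J\ge J-J(Y-\tau)J.
\end{equation}
Therefore
\begin{align*}
\Ex\tr[X(X+t)^{-1}]
&\ge\Ex\tr[Y(Y+t)^{-1}]\\
&\ge\tr[\tau J]-\Big(\Ex\tr[(YJ)^2]-\tr[(\tau J)^2]\Big)\\
&\ge\tr[LJ]-\tr[(LJ)^2].
\end{align*}
The first line holds because the ordered eigenvalues of $X$ dominate those of $Y$ and $x/(x+t)$ increases with $x$. The second is Eq.~\eqref{eq:tangent}, traced against $Y\ge0$ and averaged. The third is Lemma~\ref{lem:moments} for $K=J^{1/2}LJ^{1/2}$, for which $\Theta_U(K)=J^{1/2}YJ^{1/2}$. Subtracting from $\tr[\sigma J]=\tr[RJ]$ proves Eq.~\eqref{eq:key}.

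\medskip
\emph{Step 3: the truncation.}
Let $p:=1+s$ and $Z:=\sigma^{-s/(2p)}R\,\sigma^{-s/(2p)}$. By multiplicativity,
\begin{equation}
\label{eq:Zp}
\tr[Z^p]=\widetilde Q_{1+s}(R\|I_{\A\A'}\ox\sigma)
=2^{-s\widetilde H_{1+s}(\A|\E)_\rho-s\widetilde H_{1+s}(\A'|\sC)_\omega}.
\end{equation}
Let $Z_t$ be obtained from $Z$ by setting to zero every eigenvalue $z$ with $z^p>t$. Then $0\le Z_t\le Z$, so we may take $L=\sigma^{s/(2p)}Z_t\,\sigma^{s/(2p)}$ in Eq.~\eqref{eq:key}. With $V_t:=\sigma^{s/p}(\sigma+t)^{-1}$, we get
\begin{equation}
\label{eq:truncated}
\delta(t)\le\tr[(Z-Z_t)V_t]+\tr[(Z_tV_t)^2]\le\tr[(Z-Z_t)V_t]+\tr[Z_t^2V_t^2].
\end{equation}
The last step is the Cauchy--Schwarz inequality $|\tr[N^2]|\le\tr[N^*N]$ for $N=Z_tV_t$.

Each term on the right now pairs a function of $Z$ with a function of $\sigma$. Take orthonormal eigenbases $\{e_j\}$ of $Z$ and $\{f_k\}$ of $I_{\A\A'}\ox\sigma$, with eigenvalues $z_j\ge0$ and $\lambda_k>0$. Integrating Eq.~\eqref{eq:truncated} gives
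\begin{equation}
\label{eq:sum}
\int_0^\infty\delta(t)\,dt\le\sum_{j,k}|\langle e_j|f_k\rangle|^2
\left[\int_0^{z_j^p}\frac{z_j\lambda_k^{s/p}}{\lambda_k+t}\,dt
+\int_{z_j^p}^\infty\frac{z_j^2\lambda_k^{2s/p}}{(\lambda_k+t)^2}\,dt\right].
\end{equation}
Fix $j$ and $k$, drop the indices, and set $x:=z\lambda^{-1/p}$. Then $z\lambda^{s/p}=\lambda x$ and $z^p=\lambda x^p$, so the bracket equals
\[
\lambda x\left(\ln(1+x^p)+\frac{x}{1+x^p}\right)
\le2\lambda x\ln(1+x)
\le2(\ln2)\,G_s\,\lambda x^{1+s}
=2(\ln2)\,G_s\,z^p,
\]
where we used Lemma~\ref{lem:scalar}(i) and the definition of $G_s$. Since $\sum_k|\langle e_j|f_k\rangle|^2=1$, the right side of Eq.~\eqref{eq:sum} is at most $2(\ln2)\,G_s\tr[Z^p]$. Together with Eqs.~\eqref{eq:integral} and~\eqref{eq:Zp}, this proves Eq.~\eqref{eq:main}. The estimate of $G_s$ is Lemma~\ref{lem:scalar}(ii).
\end{proof}

The achievability bounds of~\cite{BCY26} for decoupling at any blocklength follow at once.

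\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, for all $n\ge1$ and $s\in(0,1]$,
\begin{equation}
\edec(\cT^{\ox n},\rho^{\ox n})\le2G_s\,2^{-ns\left(\widetilde H_{1+s}(\A|\E)_\rho+\widetilde H_{1+s}(\A'|\sC)_\omega\right)}.
\end{equation}
If $\A^n=\A_1\A_2$ is a tensor factorization with $|\A_2|=2^{nr}$, then
\begin{equation}
\edec(\tr_{\A_2},\rho^{\ox n})\le2G_s\,2^{-ns\left(2r-\log|\A|+\widetilde H_{1+s}(\A|\E)_\rho\right)}.
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} on $\A^n$ and use additivity of $\widetilde H_{1+s}$. The Choi operator of $\tr_{\A_2}$ is a maximally entangled state on $\A_1'\A_1$ tensored with $I_{\A_2'}/|\A_2|$. Its conditional entropy is $\log|\A_2|-\log|\A_1|=n(2r-\log|\A|)$.
\end{proof}

\section{Conclusion and Discussion}
\label{sec:conclusion}

The one-shot relative entropy decoupling theorem follows from the same variance estimate as its trace distance predecessor~\cite{DBWR14}, applied to a different truncation for each resolvent. The distribution of $U$ enters only through Lemma~\ref{lem:moments}, so the proof applies unchanged to any exact unitary $2$-design. The normalizations of $\rho$ and $\cT$ are never used. The factor $2$ in Eq.~\eqref{eq:main} arises in the scalar Lemma~\ref{lem:scalar}(i), and we make no claim that it is optimal.

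We have not revisited the converse bounds of~\cite{BCY26}, whose proofs are independent of Theorem~\ref{thm:main}, or the infinite-dimensional extension in~\cite{Yam26}.

\appendix
\section{Auxiliary Lemmas}
\label{sec:lemmas}

\begin{lemma}[Mean and variance; cf.~\cite{DBWR14,CDG24}]
\label{lem:moments}
Let $K\ge0$ act on $\A\A'\B$, and let $K_{\B}:=\tr_{\A\A'}K$. Then
\[
\Ex\,\Theta_U(K)=K_{\B}
\qquad\text{and}\qquad
\Ex\tr[\Theta_U(K)^2]-\tr[K_{\B}^2]\le\tr[K^2].
\]
\end{lemma}

\begin{proof}
Let $d:=|\A|$. If $d=1$, then $\Theta_U(K)=K_{\B}$, so assume $d\ge2$. Choose a Hilbert--Schmidt orthonormal basis $F_0=I/\sqrt d,\,F_1,\dots,F_{d^2-1}$ of Hermitian matrices. Expand $K=\sum_{a,b}F_a\ox F_b^{\top}\ox K_{ab}$, with $K_{ab}$ Hermitian. Since $\bra{\Phi}M\ox N^{\top}\ket{\Phi}=\tr[MN]/d$ and $F_a$ is traceless for $a\ge1$,
\[
\Theta_U(K)=K_{\B}+d\sum_{a,b\ge1}u_{ab}K_{ab},\qquad u_{ab}:=\tr[UF_aU^*F_b]\in\mathbb{R}.
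\]
These $u_{ab}$ are the matrix entries of the conjugation action on traceless matrices, a non-trivial irreducible representation of dimension $d^2-1$. By the Schur orthogonality relations they have mean zero, are pairwise uncorrelated, and have variance $1/(d^2-1)$. This gives $\Ex\,\Theta_U(K)=K_{\B}$ and
\[
\Ex\tr[\Theta_U(K)^2]-\tr[K_{\B}^2]
=\frac{d^2}{d^2-1}\sum_{a,b\ge1}\tr[K_{ab}^2]
\le\frac{d^2}{d^2-1}\tr[K(K-\bar K)],
\]
where $\bar K:=d^{-1}I_{\A}\ox\tr_{\A}K$ is the part of the expansion with $a=0$. The completeness relation $\sum_aF_aMF_a=\tr[M]\,I$ and positivity of $K$ give $\bar K=d^{-1}\sum_aF_aKF_a\ge d^{-1}F_0KF_0=d^{-2}K$, with $F_a$ acting on $\A$. Hence $\tr[K(K-\bar K)]\le(1-d^{-2})\tr[K^2]$.
\end{proof}

\begin{lemma}
\label{lem:scalar}
Let $s\in(0,1]$, $p=1+s$ and $x\ge0$. Then, with $0^0=1$,
\[
\text{\rm(i)}\quad\ln(1+x^p)+\frac{x}{1+x^p}\le2\ln(1+x),
\qquad
\text{\rm(ii)}\quad\ln(1+x)\le s^{s-1}(1-s)^{1-s}x^s.
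\]
\end{lemma}

\begin{proof}
(i) Put $w:=1+x^p$. If $x\le1$, then $x\le w\le1+x$. As $\ln w+x/w$ increases with $w$ on this range, it is at most $\ln(1+x)+x/(1+x)\le2\ln(1+x)$. If $x\ge1$, then $x\le w\le1+x^2$. Concavity and $\ln3>1$ give $u\le\ln(1+2u)$ on $[0,1]$. With $u=x/w$, we obtain $\ln w+x/w\le\ln(w+2x)\le2\ln(1+x)$.

(ii) As in~\cite{CGHHL25}, the weighted arithmetic--geometric mean inequality gives $(1+u)^{-1}\le s^s(1-s)^{1-s}u^{s-1}$ for $u>0$. Integrate from $0$ to $x$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DBWR14}
F.~Dupuis, M.~Berta, J.~Wullschleger, and R.~Renner, \emph{One-shot decoupling}, Commun. Math. Phys. \textbf{328}, 251 (2014).

\bibitem{BCY26}
M.~Berta, H.-C. Cheng, and Y.~Yao, \emph{Tight any-shot quantum decoupling}, arXiv:2602.17430 (2026).

\bibitem{Yam26}
H.~Yamasaki, \emph{Quantum information decoupling beyond finite dimensions}, arXiv:2607.26123 (2026).

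\bibitem{CGHHL25}
H.-C. Cheng, L.~Gao, C.~Hirche, H.-W. Huang, and P.-C. Liu, \emph{Sharp estimates of quantum covering problems via a novel trace inequality}, arXiv:2507.07961 (2025).

\bibitem{CL25}
H.-C. Cheng and P.-C. Liu, \emph{Error exponents for quantum packing problems via an operator layer cake theorem}, arXiv:2507.06232 (2025).

\bibitem{Gour26}
G.~Gour, \emph{Optimal trace inequalities for single-shot quantum information}, arXiv:2604.14617 (2026).

\bibitem{CDG24}
H.-C. Cheng, F.~Dupuis, and L.~Gao, \emph{Joint state-channel decoupling and one-shot quantum coding theorem}, arXiv:2409.15149 (2024).

\bibitem{SGG26}
P.~Shteyner, R.~Gangwar, and G.~Gour, \emph{Exact $\chi^2$ identities for quantum decoupling and convex splitting}, arXiv:2612.23159 (2026).

\bibitem{RT26}
B.~Regula and M.~Tomamichel, \emph{Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification}, arXiv:2603.04493 (2026).

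\bibitem{BL76}
J.~Bergh and J.~L\"ofstr\"om, \emph{Interpolation Spaces: An Introduction} (Springer, 1976).

\bibitem{BHT25}
S.~Beigi, C.~Hirche, and M.~Tomamichel, \emph{Some properties and applications of the new quantum $f$-divergences}, arXiv:2501.03799 (2025).

\bibitem{NS09}
M.~Nussbaum and A.~Szko{\l}a, \emph{The Chernoff lower bound for symmetric quantum hypothesis testing}, Ann. Statist. \textbf{37}, 1040 (2009).

\bibitem{MDS13}
M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, \emph{On quantum R\'enyi entropies: A new generalization and some properties}, J. Math. Phys. \textbf{54}, 122203 (2013).

\bibitem{WWY14}
M.~M. Wilde, A.~Winter, and D.~Yang, \emph{Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy}, Commun. Math. Phys. \textbf{331}, 593 (2014).

\end{thebibliography}

\end{document}
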